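# Minimal Matrix Correction of a Pair of Dual Linear or Conic Programs with Prescribed Solutions, Weights and Fixed Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Erokhin, Krasnikov, Volkov and Khvostov found the change of least Euclidean norm that makes given vectors optimal for a pair of dual linear programs (LP). Their formula needs every element of the constraint matrix to be correctable with unit weight. We remove this restriction. For arbitrary weights and any set of fixed coefficients, we give an existence criterion and express the unique minimal correction through a graph Laplacian. The result extends to products of closed convex cones, provided that weights and fixed parts are assigned blockwise and a zero duality gap is required.

For LP, the problem is equivalent to a network flow problem. For fixed-point data, this gives an almost-linear-time algorithm for bounded corrections under efficiently computable separable convex Lipschitz criteria that are minimal at zero. It also gives a minimax formula and a 2-approximation of the sparsest correction. For unit weights we treat the spectral norm and, for LP, several prescribed solutions. When fixed coefficients are allowed, a second prescribed primal solution already suffices to encode any linear system.

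**Keywords:** dual linear programs, conic programs, minimal matrix correction, fixed coefficients, graph Laplacian, network flows.

## 1 Introduction

Let $Q=Q_1\times\dots\times Q_p\subset\mathbb R^m$ and $K=K_1\times\dots\times K_q\subset\mathbb R^n$ be products of closed convex cones, with dual cones $Q^*,K^*$. We study the pair
$$L(A,b,c):\ b-Ax\in Q,\ x\in K,\ c^Tx\to\max,$$
$$L^*(A,b,c):\ A^Tu-c\in K^*,\ u\in Q^*,\ u^Tb\to\min .$$
Subscripts refer to the blocks determined by the factors. The **LP case** is $p=m$, $q=n$, $Q_i=\{0\}$, $K_j=\mathbb R_+$. There the blocks are single elements, and the constraints are $Ax=b$, $x\ge0$, $A^Tu\ge c$.

Vectors $x,u$ **solve the pair** if both are feasible and $c^Tx=u^Tb$. For polyhedral cones this is the same as optimality. For other cones it means optimality without a duality gap.

A correction is a matrix
$$W=\begin{bmatrix}H&-h_b\\-h_c^T&0\end{bmatrix}.$$
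Its last row and column receive the index $0$, and we put $x_0=u_0=1$. Weights $\omega_{ij}\ge0$ are given for $0\le i\le p$, $0\le j\le q$, with $\omega_{00}=0$. The correctable blocks form the set $E=\{(i,j):\omega_{ij}>0\}$. **Unit weights** means $\omega_{ij}=1$ for all $(i,j)\ne(0,0)$.

For prescribed $x\in K$ and $u\in Q^*$, we call $W$ **admissible** if it vanishes outside $E$ and $x,u$ solve the pair with data $A+H$, $b+h_b$, $c+h_c$. Our main problem is
$$C_\omega(x,u):\quad W\text{ is admissible},\qquad \|W\|_\omega^2=\sum_{(i,j)\in E}\frac{\|W_{ij}\|^2}{\omega_{ij}}\to\min .$$
Here $\|\cdot\|$ is the Euclidean (Frobenius) norm. Throughout, a term with a zero denominator is read as zero.

Tikhonov [3] found the matrix of least norm satisfying one linear system, and Erokhin [4] did so for a dual pair of systems.

Paper [1] and its journal version [2] are the closest to ours. The main result of [1], its Theorem 7, solves $C_\omega$ in the LP case with unit weights. Its Theorems 4–6 allow the whole of $b$, of $c$, or of both to be fixed.

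Block corrections of improper pairs were studied in [5], vectorization of the correction in [6], and weighted structural correction of the feasible set in [7].

For equations without sign conditions, sparsity-preserving Euclidean corrections are known through normal equations. Examples are Toint's symmetric update [8] and the backward errors of saddle point systems in [9]. In the LP case with all coordinates of $x,u$ nonzero, our Laplacian system is a rescaling of normal equations of this kind.

Elementwise bounds go back to Oettli and Prager [10]. Hladík [11] described the solutions of symmetric interval systems by exponentially many inequalities, and our cut conditions are of the same type.

Rada, Hladík and Garajová [12] proved that deciding the existence of a bounded correction is NP-hard when only $x$ is prescribed. Their algorithm multiplies rows by dual variables, as we also do. Other inverse problems for the constraint matrix appear in [13].

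This paper solves $C_\omega$ for all weights and all cones (Theorem 1), which includes Theorems 4–7 of [1]. The key observation is that the numbers $u_i^TW_{ij}x_j$ form a flow in a network. Theorems 2–4 use this flow to handle bounds and non-Euclidean criteria in the LP case; the network algorithms they invoke are known. Theorems 5 and 6 extend the unit-weight result to other norms and to several solutions. Theorem 7 shows that the network description is specific to one primal and one dual vector.

## 2 Admissible corrections and the least residuals

Put $r=b-Ax$ and $s=c-A^Tu$. For $i,j\ge1$ define
$$y_i=\sum_{j=0}^qW_{ij}x_j,\qquad z_j=\sum_{i=0}^pW_{ij}^Tu_i,\qquad F_i=Q_i\cap u_i^\perp,\qquad G_j=K_j^*\cap x_j^\perp .$$
Let $\bar r_i$ and $\bar s_j$ be the points of least norm in the closed convex sets $r_i-F_i$ and $s_j+G_j$. Let $\rho_i$ be the projection of $\bar r_i$ onto $u_i^\perp$, and $\sigma_j$ the projection of $\bar s_j$ onto $x_j^\perp$. Here $0^\perp$ is the whole space. Put $\rho_0=\sigma_0=0$.

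**Lemma 1.** A correction vanishing outside $E$ is admissible if and only if
$$y_i\in r_i-F_i,\qquad z_j\in s_j+G_j\qquad(i,j\ge1).\tag{1}$$
In that case
$$u_i^Ty_i=u_i^Tr_i,\qquad x_j^Tz_j=x_j^Ts_j,\qquad \rho_i^Ty_i\ge\|\rho_i\|^2,\qquad \sigma_j^Tz_j\ge\|\sigma_j\|^2.\tag{2}$$

**Proof.** The slacks of the corrected programs are $r-y$ and $z-s$. Their duality gap is
$$\sum_{i\ge1} u_i^T(r_i-y_i)+\sum_{j\ge1}x_j^T(z_j-s_j).$$
Under feasibility every term is nonnegative, so the gap is zero exactly when every term is zero. This gives (1) and the equalities in (2).

Next, $y_i-\bar r_i\perp u_i$, and $\bar r_i$ has least norm in a convex set containing $y_i$. Hence
$$\rho_i^T(y_i-\bar r_i)=\bar r_i^T(y_i-\bar r_i)\ge0.$$
Since $\rho_i^T\bar r_i=\|\rho_i\|^2$, the first inequality follows. The second is symmetric. ∎

**Remark.** In the LP case $\bar r=r$, while $\bar s_j=s_j$ if $x_j>0$ and $\bar s_j=\max(s_j,0)$ if $x_j=0$. Thus $\bar s$ is the vector $g$ of [1]. If $K_j$ is a semidefinite cone, then $\bar s_j=s_j+V(-V^Ts_jV)_+V^T$. Here the columns of $V$ are an orthonormal basis of $\ker x_j$, and $(\cdot)_+$ is the positive semidefinite part.

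## 3 The correction minimal in a weighted Euclidean norm with fixed blocks

**Problem $C_\omega(x,u)$.** The data $A,b,c,\omega$ and vectors $x\in K$, $u\in Q^*$ are arbitrary. Decide whether an admissible correction exists, and find the one of least norm $\|\cdot\|_\omega$.

Put
$$\alpha_i=\sum_{j=0}^q\omega_{ij}\|x_j\|^2,\qquad\beta_j=\sum_{i=0}^p\omega_{ij}\|u_i\|^2,\qquad\kappa_{ij}=\omega_{ij}\|u_i\|^2\|x_j\|^2 .$$
The network $\Gamma$ has vertices $R_1,\dots,R_p$, $C_1,\dots,C_q$ and one more vertex $O=R_0=C_0$. It has an arc from $R_i$ to $C_j$ whenever $\kappa_{ij}>0$. The supplies are
$$d(R_i)=u_i^Tr_i,\qquad d(C_j)=-x_j^Ts_j\quad(i,j\ge1),\qquad d(O)=c^Tx-u^Tb,$$
and they sum to zero.

A **flow** assigns a real number of either sign to each arc, so that the net outflow of each vertex equals its supply. Let $\Lambda$ be the Laplacian of the underlying undirected graph with edge weights $\kappa_{ij}$.

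**Theorem 1.** An admissible correction exists if and only if both conditions below hold.

(a) $\rho_i=0$ whenever $\alpha_i=0$, and $\sigma_j=0$ whenever $\beta_j=0$.

(b) The supplies sum to zero on every connected component of $\Gamma$.

Under these conditions, let $\pi$ be any solution of $\Lambda\pi=d$. Problem $C_\omega(x,u)$ has the unique solution
$$\hat W_{ij}=\omega_{ij}\left(\frac{\rho_ix_j^T}{\alpha_i}+\frac{u_i\sigma_j^T}{\beta_j}+\bigl(\pi(R_i)-\pi(C_j)\bigr)u_ix_j^T\right),\tag{3}$$
and
$$\|\hat W\|_\omega^2=\sum_{i=1}^p\frac{\|\rho_i\|^2}{\alpha_i}+\sum_{j=1}^q\frac{\|\sigma_j\|^2}{\beta_j}+d^T\pi .\tag{4}$$

**Proof.** *Necessity.* Let $W$ be admissible. If $\alpha_i=0$, then $y_i=0$, and (2) gives $\rho_i=0$. The same argument applies to $\sigma_j$.

The numbers $f_{ij}(W)=u_i^TW_{ij}x_j$ vanish unless $\kappa_{ij}>0$. By (2), their net outflow equals $d$ at each vertex other than $O$. It does so at $O$ as well, because both outflows and supplies sum to zero. Thus $f(W)$ is a flow, and (b) follows.

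*Sufficiency.* For any flow $f$, extended by zero where $\kappa_{ij}=0$, define
$$W[f]_{ij}=\omega_{ij}\left(\frac{\rho_ix_j^T}{\alpha_i}+\frac{u_i\sigma_j^T}{\beta_j}+\frac{f_{ij}}{\kappa_{ij}}u_ix_j^T\right).\tag{5}$$
By (a) and the relations $\rho_i\perp u_i$, $\sigma_j\perp x_j$, this correction has
$$y_i=\rho_i+\frac{u_i}{\|u_i\|^2}\sum_jf_{ij}=\bar r_i,\qquad z_j=\sigma_j+\frac{x_j}{\|x_j\|^2}\sum_if_{ij}=\bar s_j .$$
These identities also hold when $u_i=0$ or $x_j=0$. By Lemma 1, $W[f]$ is admissible.

The kernel of $\Lambda$ consists of the vectors constant on components. Hence (b) makes $\Lambda\pi=d$ solvable. This equation says that $f_{ij}=\kappa_{ij}(\pi(R_i)-\pi(C_j))$ is a flow, and for this flow $W[f]=\hat W$.

*Minimality.* Let $\langle\cdot,\cdot\rangle_\omega$ be the inner product associated with $\|\cdot\|_\omega$. For admissible $W$,
$$\langle\hat W,W\rangle_\omega=\sum_{i\ge1}\frac{\rho_i^Ty_i}{\alpha_i}+\sum_{j\ge1}\frac{\sigma_j^Tz_j}{\beta_j}+\sum_{i,j}\bigl(\pi(R_i)-\pi(C_j)\bigr)f_{ij}(W).$$
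The last sum equals $d^T\pi$, because $f(W)$ is a flow. By (2), the whole expression is at least the right side of (4), with equality for $W=\hat W$. This proves (4) and the inequality
$$\|W\|_\omega^2\ge\|\hat W\|_\omega^2+\|W-\hat W\|_\omega^2,$$
which gives minimality and uniqueness. ∎

**Corollary 1.** Let $N=p+q+|E|$ and $0<\varepsilon<1$, and suppose that $\bar r,\bar s$ are given. A randomized algorithm with $O(m+n+N\log^3N\log(N/\varepsilon))$ arithmetic operations decides whether an admissible correction exists. If one does, it returns an exactly admissible correction in the factored form (5), with expected squared norm at most $(1+\varepsilon)\|\hat W\|_\omega^2$.

**Proof.** Conditions (a) and (b) can be checked in linear time. The three terms in (5) are mutually orthogonal. Therefore $\|W[f]\|_\omega^2$ is the right side of (4) with $d^T\pi$ replaced by the energy $\sum f_{ij}^2/\kappa_{ij}$.

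Theorem 3.2 of [14] applies to a connected graph with $e$ edges, $v$ vertices and arbitrary positive weights. In $O(e\log^2v\log\log v\log(v/\varepsilon))$ operations it finds a flow whose expected energy is at most $1+\varepsilon$ times the least energy. Apply it to each component. ∎

In the LP case, computing $\bar r,\bar s$ takes one pass over the data, so the entire computation is nearly linear.

**Remark.** To recover [1], take $p=q=1$, $Q=\{0\}$, $K=\mathbb R^n_+$ and $\omega_{11}=1$, with $\omega_{10},\omega_{01}\in\{0,1\}$. Let $X=\|x\|^2$ and $U=\|u\|^2$ be positive. If $b$ and $c$ are fixed, then $O$ is isolated, and (b) is the condition $c^Tx=u^Tb$ of [1, Theorem 4].

For unit weights, $\Gamma$ is a triangle. The flow $t=u^T\hat Hx$ on the arc $R_1C_1$ minimizes
$$\frac{t^2}{UX}+\frac{(u^Tr-t)^2}{U}+\frac{(x^Ts-t)^2}{X},\qquad\text{so}\qquad t=\frac{X\,u^Tr+U\,x^Ts}{1+X+U}.$$
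The corrected optimal value $u^TAx+t$ is the number $\gamma$ of [1, Theorem 7].

**Example 1.** Take the data of Example 6 in [1]:
$$A=\begin{pmatrix}1&-2&0\\2&0&-1\\1&-1&1\end{pmatrix},\quad b=\begin{bmatrix}-1\\1\\-1\end{bmatrix},\quad c=\begin{bmatrix}1\\-2\\-1\end{bmatrix},\quad x=\begin{bmatrix}1\\1\\0\end{bmatrix},\quad u=\begin{bmatrix}1\\0\\1\end{bmatrix}.$$
Fix the two zeros of $A$ and the element $A_{31}$, and give the other coefficients weight 1. With $\pi(O)=0$, the potentials of $R_1,R_3,C_1,C_2$ are $(-1,-17,10,-13)/21$. Hence
$$\hat W=\begin{pmatrix}-11/21&12/21&0&-1/21\\-1/2&0&0&-1/2\\0&-4/21&0&-17/21\\-10/21&13/21&0&0\end{pmatrix},\qquad\|\hat W\|^2=\frac12+\frac{40}{21}.$$

## 4 Correction of a pair of linear programs with bounds and non-Euclidean criteria

This section concerns the LP case. Call an admissible correction **reduced** if $z=\bar s$ and $W_{ij}=0$ whenever $u_i=x_j=0$.

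Let $u',x'$ be obtained from $u,x$ by replacing zero coordinates with ones. The network $\Gamma'$ has the same vertices as $\Gamma$, and one arc for each $(i,j)\in E$ with $(u_i,x_j)\ne(0,0)$. This arc leaves $R_i$ if $x_j\ne0$, and leaves $O$ otherwise. It enters $C_j$ if $u_i\ne0$, and enters $O$ otherwise. The supplies are $d'(R_i)=u_i'r_i$ and $d'(C_j)=-x_j'\bar s_j$ for $i,j\ge1$, and $d'(O)$ makes their sum zero.

**Lemma 2.** Every admissible correction can be made reduced by multiplying its elements by numbers from $[0,1]$. The substitution $f_{ij}=u_i'x_j'W_{ij}$ is a bijection between reduced corrections and flows in $\Gamma'$.

**Proof.** Elements with $u_i=x_j=0$ affect neither $y$ nor $z$, so they may be set to zero. A column with $x_j=0$ does not affect $y$ and satisfies $z_j\ge s_j$. Multiply it by $0$ if $s_j\le0$, and by $s_j/z_j$ otherwise. This proves the first claim.

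The outflow of $R_i$ is $u_i'y_i$, and the inflow of $C_j$ is $x_j'z_j$. Thus the flow equations are exactly $y=r$ and $z=\bar s$. ∎

**Remark.** Conversely, every flow problem is a correction problem. Given a network without loops, take one row per arc and one column per vertex. Let $A=0$ and $b=0$, let $c$ be the supply vector, and let $x,u$ consist of ones. In row $e$, only the elements at the tail and head of $e$ are correctable; $b$ and $c$ are fixed. By (1), these elements are $f_e$ and $-f_e$, where $f$ is an arbitrary flow.

**Problem $C_\varphi(x,u)$.** For each $(i,j)\in E$, bounds $\underline W_{ij}\le0\le\overline W_{ij}$ are given. So is a convex function $\varphi_{ij}\ge0$ on this interval, with $\varphi_{ij}(0)=0$. Minimize $\sum_E\varphi_{ij}(W_{ij})$ over the admissible corrections within the bounds.

This includes the criteria $\sum|W_{ij}|^k/\omega_{ij}$ with $k\ge1$.

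**Theorem 2.** Let $N$ be $m+n+|E|$ plus the number of nonzero elements of $A$, and let $\ell\ge\log_2N$ be an integer. Assume that:

- the bounds and the elements of $A,b,c,x,u$ are multiples of $2^{-\ell}$ of modulus at most $2^\ell$;
- each $\varphi_{ij}$ is $2^\ell$-Lipschitz, and can be evaluated to within $2^{-k}$ at a $k$-bit rational point in time $(k+\ell)^{O(1)}$.

Then a deterministic algorithm decides the feasibility of $C_\varphi(x,u)$ in time $N^{1+o(1)}\ell^{O(1)}$. If the problem is feasible, it returns in the same time an exactly feasible correction whose value is within $2^{-\ell}$ of the minimum.

We use Theorem 1.1 of [15]. Suppose a network has $e$ arcs, integer supplies and capacities of modulus at most $U$, and integer costs of modulus at most $C$. That theorem finds an exact integral minimum-cost flow deterministically in time $e^{1+o(1)}\log U\log C$.

Convex costs equipped with suitable barriers were treated in [16]. To use function values only, we combine piecewise linear approximation, as in [17], with iterative refinement in the spirit of [18].

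**Proof.** Shrinking an element towards zero respects the bounds and does not increase the cost. By Lemma 2, it suffices to minimize $\Psi(f)=\sum_e\psi_e(f_e)$ over bounded flows, where $\psi_{ij}(t)=\varphi_{ij}(t/(u_i'x_j'))$. The supplies and arc bounds are multiples of $2^{-3\ell}$ of modulus $2^{O(\ell)}$. Each $\psi_e$ is $2^{3\ell}$-Lipschitz.

Measure flow in units of $2^{-6\ell}$. Flow polytopes with integer data have integer vertices. So an optimal flow can be rounded to a feasible integral flow, with a change of less than one unit per arc. This costs at most $N2^{-3\ell}\le2^{-\ell-1}$. It remains to come within $2^{-\ell-1}$ of the best integral flow $f^*$.

One maximum flow computation finds a feasible integral flow $f$, or shows that there is none. We improve $f$ as follows. On the interval of allowed changes of $f_e$, put
$$\chi_e(t)=\psi_e(f_e+t)-\psi_e(f_e).$$
Let $\tilde\chi_e\ge\chi_e$ be its piecewise linear interpolant at the endpoints and at those of $0,\pm1,\pm2,\pm4,\dots$ that lie in the interval. It is convex and has $O(\ell)$ pieces.

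For every allowed integer $t\ne0$ there is an interpolation node $T$ between $t/2$ and $t$. Convexity and $\chi_e(0)=0$ give
$$\tilde\chi_e(t/2)\le\frac{t}{2T}\chi_e(T)\le\tfrac12\chi_e(t).$$
Thus the circulation $(f^*-f)/2$ has $\tilde\chi$-cost at most $(\Psi(f^*)-\Psi(f))/2$.

Minimizing the $\tilde\chi$-cost over circulations is a linear minimum-cost problem with one arc per piece. Its total capacity $Z$ is at most $2^{O(\ell)}$ and does not depend on $f$. Choose a power of two $\eta=2^{-O(\ell)}$ with $4\eta Z\le2^{-\ell-2}$. Replace each slope by a multiple of $\eta$ within $\eta$ of it. This changes the cost of any circulation by at most $\eta Z$.

Solve the rounded problem by [15], and let $\Delta$ be the resulting integral circulation. Then
$$\Psi(f+\Delta)-\Psi(f^*)\le\tfrac12\bigl(\Psi(f)-\Psi(f^*)\bigr)+2\eta Z .$$
The initial gap is at most $2^{O(\ell)}$, so $O(\ell)$ steps bring it below $2^{-\ell-1}$. Each step uses $O(N\ell)$ arcs and $O(\ell)$-bit numbers. Finally, $W$ is recovered exactly by Lemma 2. ∎

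**Problem $C_\infty(x,u)$.** Minimize $\max_E|W_{ij}|/\omega_{ij}$ over all admissible corrections.

For a vertex set $S$, let $d'(S)$ be its total supply. Let $\operatorname{cap}S$ be the sum of $\omega_{ij}|u_i'x_j'|$ over the arcs of $\Gamma'$ with exactly one end in $S$.

**Theorem 3.** If an admissible correction exists, the optimal value of $C_\infty(x,u)$ is
$$\max_{S\not\ni O}\frac{|d'(S)|}{\operatorname{cap}S}.\tag{6}$$
For unit weights, it is the largest of the numbers
$$\frac{|r_i|}{1+\|x\|_1}\quad(u_i=0),\qquad\frac{\bar s_j}{1+\|u\|_1}\quad(x_j=0),$$
$$\frac{\bigl|\sum_{i\in I}u_ir_i-\sum_{j\in J}x_js_j\bigr|}{U_I(1+\|x\|_1-X_J)+X_J(1+\|u\|_1-U_I)},\tag{7}$$
where $U_I=\sum_I|u_i|$ and $X_J=\sum_Jx_j$. In (7) it suffices to take the at most $2(m+1)(n+1)$ pairs
$$I=\{i\ge1:u_i\ne0,\ \tau\operatorname{sgn}(u_i)r_i\ge\theta\},\qquad J=\{j\ge1:x_j>0,\ \tau s_j\le\theta'\},$$
with $\tau=\pm1$ and $\theta,\theta'\in\mathbb R$.

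**Proof.** By Gale's theorem [19], a flow with $|f_e|\le a_e$ exists if and only if, for each $S$, the sum of $a_e$ over the arcs crossing $S$ is at least $|d'(S)|$. Passing to complements, we may assume $O\notin S$. Lemma 2 now gives (6).

Take unit weights. The vertices $R_i$ with $u_i=0$ and $C_j$ with $x_j=0$ are adjacent only to $O$. Both $d'$ and $\operatorname{cap}$ are therefore additive over these vertices and the remainder of $S$. Hence the maximum is attained at one such vertex or at a set containing none of them. This gives the listed ratios, with $I,J$ arbitrary subsets of the supports of $u,x$.

Suppose the largest ratio (7) is $\varepsilon>0$, since otherwise there is nothing left to prove. Let $\tau$ be the sign of the expression inside the modulus at a maximizing pair. The function
$$\tau\Bigl(\sum_Iu_ir_i-\sum_Jx_js_j\Bigr)-\varepsilon\bigl(U_I(1+\|x\|_1)+X_J(1+\|u\|_1)-2U_IX_J\bigr)$$
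attains its maximum $0$ at that pair, which is not $(\varnothing,\varnothing)$.

For fixed $J$, including $i$ in $I$ adds
$$|u_i|\bigl(\tau\operatorname{sgn}(u_i)r_i-\varepsilon(1+\|x\|_1-2X_J)\bigr).$$
Replace $I$ by the set of all indices in the support with a nonnegative contribution. This preserves the maximum and can only enlarge $I$. Then do the same for $J$, whose contributions are $x_j(-\tau s_j-\varepsilon(1+\|u\|_1-2U_I))$. The resulting pair has the stated form and ratio $\varepsilon$. ∎

After sorting, partial sums give the unit-weight value in $O(mn)$ operations.

**Example 2.** Take the data of Example 1 with unit weights. The pair $I=\{3\}$, $J=\{2\}$ gives the ratio $1/2$. This value is attained by
$$W=\begin{pmatrix}-1/2&1/2&0&0\\-1/3&-1/3&0&-1/3\\-1/2&0&0&-1/2\\0&1/2&0&0\end{pmatrix}.$$
The Euclidean solution in [1] has an element of modulus $3/5$.

**Problem $C_\#(x,u)$.** Each coefficient in $E$ has a nonnegative price. Find an admissible correction whose nonzero elements have the least total price.

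**Theorem 4.** For rational data, a feasible problem $C_\#(x,u)$ can be approximated within a factor of $2$ in polynomial time. Approximation within any constant factor below $96/95$ is NP-hard.

**Proof.** By Lemma 2, we need a cheapest set of arcs that carries a flow. A set of arcs carries a flow exactly when each of its components, including isolated vertices, has zero supply. Equivalently, it crosses every $S$ with $d'(S)\ne0$.

The family $\{S:d'(S)=0\}$ contains the whole vertex set and is closed under complements and disjoint unions. For any such family with a polynomial-time membership test, Goemans and Williamson [20] give a 2-approximation of the cheapest edge set crossing all sets outside the family. This proves the first claim.

For the second, take a Steiner tree instance with $k\ge2$ terminals. Give one terminal supply $1-k$, the other terminals supply $1$, and all remaining vertices supply $0$. An edge set carries a flow exactly when it connects the terminals. Apply the remark after Lemma 2, pricing each of the two elements of an arc at half its cost. The Steiner tree problem is NP-hard to approximate within factors below $96/95$ [21]. ∎

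## 5 The correction minimal in the spectral norm

We return to arbitrary cones and take unit weights, so we may put $p=q=1$.

**Problem $C_{\rm sp}(x,u)$.** For nonzero $x\in K$ and $u\in Q^*$, find an admissible correction of least spectral norm $\|W\|_2$.

Kahan, Parlett and Jiang [22] solved the corresponding problem for a dual pair of equations by a norm-preserving completion. We adapt that approach to the cone conditions and the zero corner of $W$. Define
$$P=\begin{bmatrix}u/\|u\|&0&\rho/\|\rho\|\\0&1&0\end{bmatrix},\qquad P'=\begin{bmatrix}x/\|x\|&0&\sigma/\|\sigma\|\\0&1&0\end{bmatrix},$$
$$B(t)=\begin{pmatrix}t/(\|u\|\|x\|)&(u^Tr-t)/\|u\|\\(x^Ts-t)/\|x\|&0\end{pmatrix}.$$

**Theorem 5.** Assume unit weights and $x,u\neq0$. For every unitarily invariant norm, some minimal admissible correction has the form $PTP'^T$ with $T$ of size $3\times3$. The least spectral norm is $\min_{t\in\mathbb R}\mu(t)$, where
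$$\mu(t)=\max\left\{\|B(t)\|_2,\ \sqrt{\frac{\|\bar r\|^2+(x^Ts-t)^2}{1+\|x\|^2}},\ \sqrt{\frac{\|\bar s\|^2+(u^Tr-t)^2}{1+\|u\|^2}}\right\}.$$

**Proof.** The admissible set is closed. It is nonempty, since all the data can be corrected to zero. Let $W$ be minimal, and let $y'$ be the projection of $y$ onto $u^\perp$. By (2), $\|y'\|\ge\|\rho\|$. Hence
$$D=\frac{uu^T}{\|u\|^2}+\frac{\rho\,y'^T}{\|y'\|^2}$$
is a contraction with $Dy=\bar r$ and $D^Tu=u$. Construct $D'$ in the same way from $x,z,\sigma$. The correction $\operatorname{diag}(D,1)\,W\operatorname{diag}(D',1)^T$ is admissible, has no larger norm, and has the stated form.

Now let $W$ be any admissible correction and put $t=u^THx$. By (2),
$$W\begin{bmatrix}x\\1\end{bmatrix}=\begin{bmatrix}y\\x^Ts-t\end{bmatrix},\qquad W^T\begin{bmatrix}u\\1\end{bmatrix}=\begin{bmatrix}z\\u^Tr-t\end{bmatrix}.$$
Moreover, $B(t)$ is the leading $2\times2$ block of $P^TWP'$. Since $\|y\|\ge\|\bar r\|$ and $\|z\|\ge\|\bar s\|$, we get $\|W\|_2\ge\mu(t)$.

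Conversely, fix $t$ and write $B=B(t)$, $\mu=\mu(t)$. Put $\xi=(\|x\|,1)^T$ and $V=\mu^2I-B^TB\succeq0$. Since $B\xi=(u^Tr/\|u\|,\ x^Ts-t)^T$, the definition of $\mu$ gives $\xi^TV\xi\ge\|\rho\|^2$.

The vector $v=\|\rho\|V\xi/(\xi^TV\xi)$ satisfies $v^T\xi=\|\rho\|$. The Cauchy–Schwarz inequality gives $vv^T\preceq V$. So appending the row $v^T$ to $B$ keeps the spectral norm at most $\mu$. Symmetrically, there is a column $w$ with $(\|u\|,1)w=\|\sigma\|$ and $\|[B\ \ w]\|_2\le\mu$.

Parrott's theorem [23] states that, under these two norm bounds, some $\theta$ makes
$$T=\begin{bmatrix}B&w\\v^T&\theta\end{bmatrix}$$
satisfy $\|T\|_2\le\mu$. The matrix $PTP'^T$ has a zero corner, $y=\bar r$ and $z=\bar s$. It is therefore admissible, with norm at most $\mu$. ∎

## 6 Correction with several prescribed optimal solutions

**Problem $C_\omega(\mathcal X,\mathcal U)$.** In the LP case, finite nonempty sets $\mathcal X\subset\mathbb R^n_+$ and $\mathcal U\subset\mathbb R^m$ are given. Minimize $\|W\|_\omega$ over the corrections admissible for every pair in $\mathcal X\times\mathcal U$.

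Write
$$M=\begin{bmatrix}A&-b\\-c^T&0\end{bmatrix},\qquad\tilde x=\begin{bmatrix}x\\1\end{bmatrix},\qquad\tilde u=\begin{bmatrix}u\\1\end{bmatrix}.$$
Let $J$ be the union of the supports of the vectors $\tilde x$. Let $P_{\mathcal X}$ project $\mathbb R^J$ onto the orthogonal complement of all $\tilde x_J$. Let $P_{\mathcal U}$ project $\mathbb R^{m+1}$ onto the orthogonal complement of all $\tilde u$. Denote by $e,e'$ the unit vectors of row $0$ and column $0$.

**Theorem 6.** For unit weights, $C_\omega(\mathcal X,\mathcal U)$ has a unique solution $\hat W$. The corrected optimal value and the columns in $J$ are
$$\gamma=\frac{e^TP_{\mathcal U}M_JP_{\mathcal X}e'}{1-(e^TP_{\mathcal U}e)(e'^TP_{\mathcal X}e')},$$
$$\hat W_J=P_{\mathcal U}(M_J+\gamma ee'^T)P_{\mathcal X}-(M_J+\gamma ee'^T).$$
For $j\notin J$, the column $M_j+\hat W_j$ is the projection of $M_j$ onto the cone $\mathcal D=\{a:\tilde u^Ta\ge0\text{ for all }u\in\mathcal U\}$.

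**Proof.** The feasible corrections form a polyhedron containing $-M$, so the solution exists and is unique.

By complementary slackness, a correction $W$ is feasible with optimal value $\gamma$ exactly when $Y=M+W+\gamma ee'^T$ satisfies
$$Y_J\tilde x_J=0\ \ (x\in\mathcal X),\qquad\tilde u^TY_J=0\ \ (u\in\mathcal U),\qquad Y_j\in\mathcal D\ \ (j\notin J).$$
Minimize $\|Y-M-\gamma ee'^T\|$ jointly over such $Y$ and $\gamma\in\mathbb R$. For fixed $Y$, the best choice is $\gamma=Y_{00}$, which is the condition $W_{00}=0$. So the joint problem is equivalent to ours.

For fixed $\gamma$, the best $Y$ has $Y_J=P_{\mathcal U}(M_J+\gamma ee'^T)P_{\mathcal X}$, and its other columns are the stated projections. Substitution into $\gamma=Y_{00}$ gives the formula for $\gamma$. Its denominator is positive, because $e^T\tilde u=1$ implies $e^TP_{\mathcal U}e<1$. ∎

With fixed coefficients, one additional vector changes the nature of the problem.

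**Theorem 7.** Let $B\zeta=v$ be a linear system whose matrix has $\nu$ nonzero elements and no zero rows or columns. One can construct an instance of $C_\omega(\mathcal X,\mathcal U)$ with $|\mathcal X|=2$, $|\mathcal U|=1$ and $O(\nu)$ rows, columns and correctable coefficients, such that:

- its feasible corrections correspond bijectively to the solutions $\zeta$;
- each correctable element of $W$ is a fixed nonzero multiple of one coordinate of $\zeta$, and each coordinate occurs with multiplier $1$.

**Proof.** Take $A=0$ and a fixed $b=0$, and let $u$ consist of ones. Denote the primal vectors by $x^1,x^2$. For each equation $a$, create a column with $(x^1_a,x^2_a)=(0,1)$ and a fixed objective coefficient $v_a$.

Suppose $\zeta_k$ has nonzero coefficients $\lambda_1,\dots,\lambda_t$ in equations $a_1,\dots,a_t$. Create columns $(k,0),\dots,(k,t)$ with objective coefficients $0$, correctable only at $(k,0)$ and $(k,t)$. In column $(k,h)$, put
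$$x^1=1,\qquad x^2=\sum_{l=1}^t|\lambda_l|+\sum_{l=1}^h\lambda_l\ge0.$$
For $1\le h\le t$, create a row that is correctable only in the columns $(k,h-1)$, $(k,h)$ and $a_h$.

Every coordinate of $x^1+x^2$ is positive. By Lemma 1, feasibility therefore means
$$Hx^1=Hx^2=0,\qquad H^Tu=c+h_c.$$
The first two equations say that the three elements of row $(k,h)$ are $\zeta_{kh}$, $-\zeta_{kh}$ and $\lambda_h\zeta_{kh}$, for some number $\zeta_{kh}$.

The columns $(k,h)$ with $0<h<t$ force $\zeta_{k1}=\dots=\zeta_{kt}$. Call this common value $\zeta_k$. The two end columns determine the corresponding elements of $h_c$ as $\zeta_k$ and $-\zeta_k$. The remaining columns state that $B\zeta=v$. ∎

This construction has three consequences for problems with two primal vectors and one dual vector.

1. Give the coefficients belonging to $\zeta_k$ the weight $2+2t+\sum_h\lambda_h^2$. Then $\|W\|_\omega=\|\zeta\|$, so the Euclidean problem includes finding the normal solution of an arbitrary linear system.
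2. With bounds and the criteria of $C_\varphi$, the problem includes every LP with bounded variables. It suffices to shift and reflect the variables so that their lower bounds are zero and their costs nonnegative.
3. Give the coefficients belonging to $\zeta_k$ the price $1/(3t+2)$. The total price is then the number of nonzero coordinates of $\zeta$. Unless P = NP, its minimum cannot be approximated within any constant factor in polynomial time [24]. Hence the 2-approximation of Theorem 4 does not extend to a second primal vector unless P = NP.
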